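# Exact path-complete bounds are almost always attained on a single cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-complete graph with one quadratic Lyapunov function per node gives an upper bound on the joint spectral radius (JSR) of a switched linear system. This bound is known to be exact when the constraints that determine it form a directed cycle. We ask whether it can be exact for any other reason. For almost every system of dimension at least three, we prove that it cannot: a graph is exact if and only if one of its directed cycles has the same optimal value. Consequently, an exact graph has at least as many nodes as a primitive spectrum maximizing product has factors. This bound is sharp, and it holds in the plane up to a factor of two. We also prove, for almost every system of any dimension, that if some graph is exact, then finitely many forward lifts of a De Bruijn graph produce a tight subgraph that certifies exactness. Both results fail on sets of measure zero.

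## I. INTRODUCTION

The JSR of a finite set of matrices is the largest exponential growth rate of their products. It determines whether the associated switched system is stable under arbitrary switching. The path-complete framework [2] bounds it from above by solving one linear matrix inequality for each edge of a labeled graph.

Ninite and Jungers [1] recently proposed to refine this graph by splitting nodes, an operation they call the *forward lift*. Their algorithm stops when no node has two tight outgoing edges. The optimal value is then that of a directed cycle. Since a cycle gives a lower bound on the JSR, the bound is exact.

This certificate looks far from necessary. A quadratic form on $\mathbb R^n$ has $n(n+1)/2$ parameters, so one might expect a single node to serve many steps of a worst-case trajectory. A small graph could then be exact although none of its cycles shows it. We prove that, in dimension three and higher, this happens only on a set of measure zero.

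*Contributions.* We obtain three results.

First, for almost every system of dimension $n\ge3$, every exact graph contains a directed cycle that attains the JSR (Theorem 1). For $n=2$, we obtain a closed walk that visits each node at most twice.

Second, for almost every system, if any path-complete graph is exact, then forward lifts reach a graph that passes the stopping test of [1] (Theorem 2).

Third, we show that the resulting lower bound on the number of nodes is attained for every primitive word, and that neither theorem extends to all systems.

*Related work.* The cycle condition was proved sufficient in [3, Theorem 3.8] and extended in [1, Theorem 4]. We know of no earlier converse.

The closest necessary condition is due to Lagarias and Wang [4]. They prove that $m$ Euclidean contractions of size $d$ with JSR one have a product of spectral radius one, whose length is bounded by a rapidly growing function of $d$ and $m$. This applies to graphs through a block construction (Remark 1). For almost every system, Theorem 1 replaces their bound by the number of nodes, or twice that number in the plane. Ahmadi and Jungers [7] showed by examples that the number of quadratic pieces needed to prove stability is unbounded. Our lower bound concerns exactness, and applies to almost every system.

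Guglielmi and Protasov [5], [6] characterized the termination of the invariant polytope algorithm through dominant products. We borrow their balancing idea in the Appendix. Here dominance is deduced from exactness, not assumed.

Counting parameters does not suffice for our purpose, because matrix products satisfy unexpected identities. For instance, distinct products of $2\times2$ matrices can attain the JSR simultaneously on an open set [8]. Most of our work consists in excluding such identities.

*Outline.* Section II states the problem and Section III introduces our algebraic tool. Section IV proves the converse, Section V treats forward lifts, and Section VI gives examples.

*Notations.* Throughout, $n,M\ge2$ and $\langle M\rangle=\{1,\dots,M\}$. For a word $w=i_1\cdots i_L$ over $\langle M\rangle$, we write $|w|=L$ and $A_w=A_{i_L}\cdots A_{i_1}$, so that $A_{xy}=A_yA_x$. A word is *primitive* if it is not a power of a shorter word. Two nonempty words commute if and only if they are powers of the same primitive word [12].

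## II. PRELIMINARIES

### A. The path-complete framework

Let $\mathcal A=(A_1,\dots,A_M)$ be real $n\times n$ matrices, with JSR
$$\rho=\lim_{k\to\infty}\max_{|w|=k}\|A_w\|^{1/k}.$$
The spectral radius of a product satisfies $\rho(A_w)\le\rho^{|w|}$. A nonempty word is *maximizing* if equality holds.

A graph $G=(S,E)$ has labeled edges $(a,b,i)\in S\times S\times\langle M\rangle$. It is *path-complete* if every word labels a path. Paths may repeat nodes. A *closed walk* is a nonempty path that returns to its starting node, and a *directed cycle* is a closed walk whose nodes are distinct.

**Problem 1.** Find the infimum $\gamma^\star(G)$ of all $\gamma\ge0$ for which there are matrices $P_a\succ0$, $a\in S$, with
$$\gamma^2P_a-A_i^\top P_bA_i\succeq0\qquad\forall (a,b,i)\in E.$$

Given a feasible solution, an edge is *tight* if the displayed matrix is singular. These edges form the *tight subgraph*. If $G$ is path-complete, then $\rho\le\gamma^\star(G)$ [2, Theorem 2.4]. We call a path-complete graph *exact* if $\gamma^\star(G)=\rho$.

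### B. Problem: is the certificate necessary?

A directed cycle $C$ with label $w$ has $\gamma^\star(C)=\rho(A_w)^{1/|w|}\le\rho$ [1, proof of Lemma 1].

**Definition 1 (Cycle certificate).** A *cycle certificate* for a path-complete graph $G$ is a directed cycle $C$ of $G$ with $\gamma^\star(C)=\gamma^\star(G)$.

In the terminology of [1], this is a support set consisting of one cycle. It proves that $G$ is exact. One exists whenever some optimal solution has at most one tight outgoing edge at each node [1, proof of Theorem 4]. We ask whether exactness implies such a certificate for the following systems.

**Definition 2 (Generic system).** The system $\mathcal A$ is *generic* if its $Mn^2$ entries are algebraically independent over $\mathbb Q$.

Lebesgue-almost every system is generic. A rational relation over $\mathbb Q$ that holds at a generic system holds identically.

In Sections III–V, $\mathcal A$ is generic unless stated otherwise. In particular, each $A_i$ is invertible and $\rho>0$. We set $B_i=A_i/\rho$.

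## III. THE DIAGONAL DEFORMATION

We test algebraic relations by expanding them around diagonal matrices. Write $A_i=D_i+N_i$, where $D_i$ is diagonal and $N_i$ has zero diagonal. Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $\mathcal A$. Let $\mathbb K$ be the algebraically closed field of complex Puiseux series in $\varepsilon$.

The entries of the matrices $D_i+\varepsilon N_i$ are algebraically independent over $\mathbb Q$, as one sees by setting $\varepsilon=1$. Hence there is a field embedding $\varphi:\mathbb F\to\mathbb K$ with
$$\varphi(A_i)=D_i+\varepsilon N_i,\qquad i\in\langle M\rangle .$$
We fix one such embedding.

For $w=i_1\cdots i_L$, we have $\varphi(A_w)=D_w+\varepsilon N_w+O(\varepsilon^2)$. Here $D_w=\operatorname{diag}(d_1^w,\dots,d_n^w)$ is the product of the diagonal parts, and $N_w$ is defined by
$$(N_w)_{pq}=\sum_{j=1}^{L}d_p^{\,i_{j+1}\cdots i_L}\,(N_{i_j})_{pq}\,d_q^{\,i_1\cdots i_{j-1}}.\tag{1}$$
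This is a form of the Fox derivative [11].

For nonempty $w$, the $d_p^w$ are nonconstant monomials in disjoint sets of entries. Thus $A_w$ has distinct eigenvalues, which we number so that $\varphi(\lambda_p)=d_p^w+O(\varepsilon^2)$. Let $v_p,u_p$ be the right and left eigenvectors with $(v_p)_p=u_p^\top v_p=1$, and let $\Pi_p^w=v_pu_p^\top$.

By Hensel's lemma, the images of these objects are power series whose coefficients are rational functions of the entries, over $\mathbb Q$. To first order,
$$\begin{aligned}\varphi(v_p)&=e_p+\varepsilon\sum_{q\ne p}\frac{(N_w)_{qp}}{d_p^w-d_q^w}\,e_q+O(\varepsilon^2),\\ \varphi(u_p)&=e_p+\varepsilon\sum_{q\ne p}\frac{(N_w)_{pq}}{d_p^w-d_q^w}\,e_q+O(\varepsilon^2).\end{aligned}\tag{2}$$

We write $\bar p$ for the index of $\overline{\lambda_p}$, and call $p$ *leading* if $|\lambda_p|=\rho(A_w)$. Let $V_w\subseteq\mathbb R^n$ be the real invariant subspace of the leading eigenvalues.

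**Lemma 1.** The leading eigenvalues of $A_w$ are either one real eigenvalue, or one conjugate pair whose argument is an irrational multiple of $\pi$. Maximizing words of equal length have the same leading indices and the same letter counts.

*Proof.* If $|\lambda_p|=|\lambda_q|$, then $\lambda_p\lambda_{\bar p}=\lambda_q\lambda_{\bar q}$. Applying $\varphi$ and taking constant terms gives $d_p^wd_{\bar p}^w=d_q^wd_{\bar q}^w$, so $q\in\{p,\bar p\}$. Likewise, $\lambda_p^k=\lambda_{\bar p}^k$ with $k\geq1$ forces $p=\bar p$.

For maximizing words $x,y$ of equal length, with leading indices $p$ and $q$, we get $d_p^xd_{\bar p}^x=d_q^yd_{\bar q}^y$. Comparing these monomials gives the last claim. ∎

**Lemma 2.** If $x\ne y$ have the same letter counts, then $(N_x-N_y)_{pq}\ne0$ for all $p\ne q$.

*Proof.* View this entry as a polynomial. Substitute $(D_i)_{pp}=1$, $(D_i)_{qq}=t$ and $(N_i)_{pq}=i$ for every $i$. By (1), the result is $\sum_j(x_j-y_j)t^{j-1}$, which is a nonzero polynomial. ∎

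The next lemma compares the eigenvectors of two products. Part (c) also follows from the strong density theorem of [10].

**Lemma 3.** Let $x,y$ be nonempty words with the same letter counts, and let $z$ be a possibly empty word with $xz\ne zy$. Put $\Pi_p=\Pi_p^x$ and $\Pi'_q=A_z^{-1}\Pi_q^yA_z$. Then:

(a) $\operatorname{tr}(\Pi_p\Pi'_q)\ne0$ for all $p,q$;

(b) $\operatorname{tr}(\Pi_p\Pi'_r)\ne\operatorname{tr}(\Pi_q\Pi'_r)$ for distinct $p,q,r$.

Moreover:

(c) if two words $s,t$ do not commute, then $A_s$ and $A_t$ have no common invariant subspace other than $\{0\}$ and $\mathbb C^n$.

*Proof.* Let $\Delta=A_x-A_z^{-1}A_yA_z=A_z^{-1}(A_{xz}-A_{zy})$. Then $\varphi(\Delta)=\varepsilon H+O(\varepsilon^2)$, with $H=D_z^{-1}(N_{xz}-N_{zy})$. If $\lambda_p$ and $\lambda'_q$ denote the eigenvalues of $A_x$ and $A_y$, then
$$(\lambda_p-\lambda'_q)^2\operatorname{tr}(\Pi_p\Pi'_q)=\operatorname{tr}(\Pi_p\Delta\Pi'_q\Delta).$$
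Hence, for $p\ne q$,
$$\varphi\big(\operatorname{tr}(\Pi_p\Pi'_q)\big)=\varepsilon^2\frac{H_{pq}H_{qp}}{(d_p^x-d_q^x)^2}+O(\varepsilon^3).$$
The displayed coefficient is nonzero by Lemma 2. For $p=q$, the constant term of the series is $1$. This proves (a).

The coefficient for $(p,r)$ is homogeneous of degree one in the entries $(N_i)_{pr}$. The coefficient for $(q,r)$ does not involve them. This proves (b).

For (c), take $x=st$, $y=ts$ and $z$ empty. A nontrivial common invariant subspace contains the range of some $\Pi_p$ and lies in the kernel of some $\Pi'_q$. This contradicts (a). ∎

## IV. THE CONVERSE OF THE CERTIFICATE

### A. Tight paths

We first show that attainment of the optimum need not be assumed.

**Lemma 4.** Every path-complete graph has a path-complete strongly connected component. On any such component, the infimum in Problem 1 is attained.

*Proof.* Suppose that each component misses some word, and let $w$ be the concatenation of these words. A path changes component fewer than $|S|$ times. Hence no path has label $w^{|S|}$, a contradiction.

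On a path-complete component, take feasible solutions with $\gamma\to\gamma^\star$ and $\sum_a\operatorname{tr}P_a=1$. A limit point satisfies the edge inequalities with $P_a\succeq0$, so $A_i\ker P_a\subseteq\ker P_b$ along each edge. By strong connectivity, all these kernels have the same dimension, which is less than $n$.

Every word is a factor of the label of some closed walk at $a$. These labels therefore cannot all be powers of one word, so two of them do not commute. Both corresponding products preserve $\ker P_a$. Lemma 3(c) gives $\ker P_a=\{0\}$. ∎

A path-complete component of an exact graph is exact. Until Theorem 1, we may therefore fix a strongly connected exact graph $G$ and a solution $(\rho,\{P_a\})$. Write $|\xi|_a^2=\xi^\top P_a\xi$.

**Definition 3 (Tight path).** For a path $\pi$ from $a$ to $b$ with label $z$, let
$$K(\pi)=\ker(P_a-B_z^\top P_bB_z)=\{\xi:\ |B_z\xi|_b=|\xi|_a\}.$$
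The path is *tight* if $K(\pi)\ne\{0\}$. A bi-infinite path is tight if all its finite subpaths are.

Since no edge increases the norm, $K(\pi\pi')=K(\pi)\cap B_z^{-1}K(\pi')$.

Tight paths of every length exist. Otherwise all paths of some length would be strict contractions, and path-completeness would make the JSR of the $B_i$ smaller than one. By compactness, there is a bi-infinite tight path.

Every such path $(a_j,a_{j+1},i_j)_{j\in\mathbb Z}$ carries a trajectory $\xi_{j+1}=B_{i_j}\xi_j$ with $|\xi_j|_{a_j}=1$ for all $j$. Indeed, the vectors $\xi_0$ whose trajectory has constant norm on $[-k,k]$ form a decreasing sequence of nonzero subspaces.

The next lemma adapts the subspace argument of [4].

**Lemma 5.** For such a trajectory, there are arbitrarily large positive and negative times $j$ at which $\xi_j\in V_x$, where $x$ is maximizing and labels a closed walk at $a_j$.

*Proof.* The limit points of the forward shifts of the path form a nonempty compact invariant set. By Birkhoff's recurrence theorem, this set contains a recurrent path $\pi'$, which is tight.

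The subspaces $K(\pi'[0,k))$ decrease with $k$. They stabilize at $K=K(\beta)\neq\{0\}$ for some nonempty initial block $\beta$. This block occurs again in $\pi'$ at a time $m>0$. Let $x$ label the closed walk $\pi'[0,m)$.

Since $K=K(\pi'[0,m)\beta)$, the matrix $B_x$ maps $K$ isometrically into itself. Thus $x$ is maximizing and $K\subseteq V_x$. The block $\beta$ occurs in the original path at arbitrarily large times $j$, and $\xi_j\in K$ at each of them. Backward shifts give the negative times. ∎

**Lemma 6.** Let $\pi$ be a closed walk at $a$ with maximizing label $w$. Then $V_w\subseteq K(\pi)$, and there is $c\ne0$ such that
$$P_av_p=c\,u_{\bar p}\qquad\text{for each leading index }p.\tag{3}$$

*Proof.* The powers of $B_w|_{V_w}$ accumulate at the identity. For $\xi\in V_w$, the nonincreasing sequence $|B_w^k\xi|_a$ is therefore constant, so $\xi\in K(\pi)$.

It follows that $P_av_p=\mu B_w^\top P_av_p$, where $\mu=\lambda_p/\rho^{|w|}$. As $\mu^{-1}=\bar\mu$, the vector $P_av_p$ is a nonzero multiple of $u_{\bar p}$. The multiplier is $v_{\bar p}^\top P_av_p$, which is the same for $p$ and $\bar p$. ∎

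### B. Repeated nodes

By (3), each visit of a maximizing closed walk to a node prescribes the image of a vector under $P_a$. Since $P_a$ is symmetric, two visits impose an equation that no longer involves $P_a$. We now determine when this equation can hold.

**Proposition 1.** Let $x,y$ label closed walks at the same node. Suppose that $xy\ne yx$ and that $w=xy$ is maximizing. Let $w_0$ be the primitive word of which $w$ is a power. Then:

(a) $w_0=st$, where $s\ne t$ have the same letter counts and $|x|\equiv|w_0|/2\pmod{|w_0|}$;

(b) $\operatorname{tr}A_s=\operatorname{tr}A_t$ holds identically;

(c) $n=2$.

*Proof.* Let $a$ be the common node. All eigenvectors below are those of $A_w$. For leading indices $p,q$, Lemma 6 gives $P_av_p=B_x^\top P_aB_xv_p$. Multiplying by $(B_x^{-1}v_q)^\top$ and using (3), we obtain
$$u_{\bar q}^\top A_xv_p=\rho^{2|x|}\,u_{\bar p}^\top A_x^{-1}v_q.\tag{4}$$
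Since $\rho^{2|w|}=\lambda_p\lambda_{\bar p}$, we have $\rho\in\mathbb F$, and $\varphi(\rho)$ is a power series with constant term $\rho_0\neq0$.

*Step 1: the leading eigenvalue is real.* Suppose that $p\ne\bar p$. Let $T$ be the matrix of $A_x$ in the basis $(v_r)$, and write $\varphi(T)=D_x+\varepsilon T'+O(\varepsilon^2)$. Equation (4) gives
$$T_{pp}=\rho^{2|x|}(T^{-1})_{\bar p\bar p},\qquad T_{\bar pp}=\rho^{2|x|}(T^{-1})_{\bar pp}.$$
The constant term of the first equation gives $\rho_0^{2|x|}=d_p^xd_{\bar p}^x$. The first-order term of the second then reads $T'_{\bar pp}=-T'_{\bar pp}$. However,
$$(\lambda_p-\lambda_{\bar p})\,T_{\bar pp}=u_{\bar p}^\top(A_{wx}-A_{xw})v_p ,$$
and $wx\ne xw$. Lemma 2 gives $T'_{\bar pp}\ne0$, a contradiction.

We now drop the index $p$ from $\lambda,u,v$. We have $\lambda=\pm\rho^{|w|}$ and $u^\top A_y=\lambda u^\top A_x^{-1}$, so (4) becomes
$$u^\top B_xv=\pm\,u^\top B_yv.\tag{5}$$

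*Step 2: the two visits are half a period apart.* Write $w=i_1\cdots i_L$ and $k=|x|$. For this step, rescale $u$ so that its $p$th coordinate is $1$. This does not affect (2) or (5). Put $f=\varphi(u^\top A_xv)$ and $g=\varphi(u^\top A_yv)$. By (5),
$$f^{2L}\varphi(\lambda)^{2|y|}=g^{2L}\varphi(\lambda)^{2|x|}.$$
For a series $h=h_0+h_2\varepsilon^2+\cdots$ with $h_0\ne0$, let $[h]=h_2/h_0$. This quantity is additive under products, so
$$L\,([f]-[g])=(|x|-|y|)\,[\varphi(\lambda)].\tag{6}$$

Let $\delta_q=d_p^w-d_q^w$. Expanding $f$ with (2) gives
$$[f]=\sum_{q\ne p}\frac{d_q^x}{d_p^x}\,\frac{(N_w)_{pq}(N_w)_{qp}}{\delta_q^2}+\sum_{q\ne p}\frac{R_q}{\delta_q}+R_0,$$
where $R_0$ and the $R_q$ are polynomials in the entries divided by $d_p^x$. The same formula holds for $[g]$, with $y$ in place of $x$. Since $\lambda=(A_wv)_p$, the quantity $[\varphi(\lambda)]$ has no terms in $\delta_q^{-2}$.

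By genericity, (6) is an identity of rational functions. Fix $q\ne p$ and multiply it by $\delta_q^2$. Given $\zeta$ with $\zeta^L=1$, evaluate it at
$$(D_i)_{pp}=1,\qquad(D_i)_{qq}=\zeta,\qquad(N_i)_{pq}=(N_i)_{qp}=i\qquad(i\in\langle M\rangle).$$
Set the other diagonal entries to $2$ and the other off-diagonal entries to $0$. Then $\delta_q=0$, and the other $\delta_r$ are nonzero. Using (1), we get
$$(\zeta^k-\zeta^{-k})\,\Big|\sum_{j=1}^Li_j\zeta^j\Big|^2=0 .$$
Thus the discrete Fourier transform of $(i_j)$ is supported where $\zeta^{2k}=1$. Equivalently, $w$ is invariant under cyclic shift by $2k$.

Hence $|w_0|$ divides $2k$. It does not divide $k$, because $xy\ne yx$. We can therefore write $w_0=st$ with $|s|=|t|$, $x=(st)^ms$ and $y=t(st)^{m'}$. Since $w_0$ is primitive, $s\ne t$.

The real vectors $u,v$ are also eigenvectors of $B_{w_0}$, with eigenvalue $\pm1$. So (5) gives $u^\top A_sv=\pm u^\top A_tv$. The constant term of this relation is $d_p^s=\pm d_p^t$. The sign is therefore positive, and $s,t$ have the same letter counts. This proves (a).

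*Step 3: trace identities.* We have shown that $\operatorname{tr}(\Pi_p^{st}(A_s-A_t))=0$. The coefficients of the corresponding power series are rational functions of the entries, so they vanish identically. Permuting the coordinates gives the same conclusion for every index $p$. Consequently,
$$\operatorname{tr}\big((A_tA_s)^j(A_s-A_t)\big)=0\qquad\forall j\in\mathbb Z.\tag{7}$$
By genericity, (7) holds for all invertible $n\times n$ tuples. The case $j=0$ proves (b).

*Step 4: the dimension is two.* Suppose that $n\ge3$. Padding with identity blocks shows that (7) holds for all invertible $3\times3$ tuples. Let $X,Y$ be the products along $s,t$ of such a tuple. They have the same determinant, and the cases $j=0,-1,1$ give
$$\operatorname{tr}X=\operatorname{tr}Y,\qquad\operatorname{tr}X^{-1}=\operatorname{tr}Y^{-1},\qquad\operatorname{tr}(YX^2)=\operatorname{tr}(XY^2).$$
Thus $X$ and $Y$ have the same characteristic polynomial $z^3-c_1z^2+c_2z-c_3$. By Cayley–Hamilton,
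$$c_3\operatorname{tr}(YX^{-1})=\operatorname{tr}(YX^2)-c_1\operatorname{tr}(XY)+c_1c_2=c_3\operatorname{tr}(XY^{-1}).$$
The matrix $Z=YX^{-1}$ has determinant one, so $\det(I-Z)=\operatorname{tr}Z^{-1}-\operatorname{tr}Z=0$. Hence $\det(X-Y)$ vanishes identically.

Apply this to the upper left $3\times3$ blocks of $D_i+\varepsilon N_i$. With $H=N_s-N_t$, the coefficient of $\varepsilon^3$ gives
$$H_{12}H_{23}H_{31}+H_{13}H_{32}H_{21}=0.$$
Both terms are nonzero by Lemma 2. The first is homogeneous of degree one in the entries $(N_i)_{12}$, and the second does not involve them. This contradiction proves (c). ∎

### C. Necessity of the certificate

**Theorem 1.** Let $\mathcal A$ be generic and let $G$ be exact. Then a maximizing word exists, and every primitive maximizing word $w$ satisfies the following.

(a) If $n\ge3$, a power of $w$ labels a directed cycle of $G$.

(b) If $n=2$, a power of $w$ labels a closed walk that visits no node more than twice. This walk can be chosen to be a directed cycle, unless a cyclic shift of $w$ splits into two distinct halves with the same letter counts and identically equal traces.

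In particular, for generic $\mathcal A$ with $n\ge3$, a path-complete graph is exact if and only if it has a cycle certificate.

*Proof.* Pass to a component as in Lemma 4. Lemma 5 provides a maximizing word.

A path with label $w^{|S|}$ visits some node twice at times divisible by $|w|$. Hence a power of $w$ labels a closed walk. Take a shortest closed walk whose label is a power of a cyclic shift of $w$.

Suppose that it visits a node twice. Cutting at these visits gives closed walks with labels $x,y$, where $xy$ is maximizing. If $xy=yx$, then $x$ is a power of a cyclic shift of $w$, which contradicts minimality. So Proposition 1 applies. This is impossible for $n\ge3$, which proves (a).

For $n=2$, we obtain the stated splitting. Moreover, any two visits to a node are separated by $|w|/2$ steps modulo $|w|$. Three visits are therefore impossible. ∎

**Corollary 1.** Let $\mathcal A$ be generic.

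(a) If $w$ is primitive and maximizing, every exact graph has at least $|w|$ nodes when $n\ge3$, and at least $|w|/2$ nodes when $n=2$.

(b) If the bound given by a common quadratic Lyapunov function is exact, then $\rho=\max_i\rho(A_i)$.

(c) If $1^k2$ is maximizing, no De Bruijn graph with fewer than $M^k$ nodes is exact.

*Proof.* Part (a) is immediate. In (b) the graph has one node, so the planar exception would require two distinct letters with the same letter counts.

In (c), the exception is excluded because mode $2$ occurs once. In a De Bruijn graph of order $\ell$, the nodes of a walk are windows of $\ell$ consecutive labels. If $\ell<k$, the window $1^\ell$ occurs at least twice per period, so the walk is not a directed cycle. ∎

**Remark 1.** For a fixed graph $G$ and $n\ge3$, the systems for which $G$ is exact without a cycle certificate lie in a proper algebraic set. The converse therefore also covers all rational systems outside this set.

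To see this, note that such a system has $\rho>0$. Suppose that the optimum is attained on a path-complete component. To each edge $(a,b,i)$ of this component, associate the block matrix whose only nonzero block is $P_b^{1/2}B_iP_a^{-1/2}$, in position $(b,a)$. These matrices are contractions with JSR one. By [4], there is a maximizing word of length at most some $k(n,G)$.

Every exceptional system thus satisfies one of two semialgebraic conditions:

- the optimum is not attained on some path-complete component;
- $\gamma^\star(G)=\rho(A_w)^{1/|w|}$ for some $|w|\le k(n,G)$, but no directed cycle has this value.

No generic system satisfies either condition. A semialgebraic set with empty interior lies in a proper algebraic set.

## V. COMPLETENESS OF FORWARD LIFTS

The cycle of Theorem 1 consists of tight edges, but other edges may be tight too. We now show that the stopping test of [1] succeeds, exactly as stated there, after enough lifts. This holds in the plane as well.

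The forward lift at $v$ replaces $v$ by one copy for each out-neighbor $b$. That copy keeps the edges from $v$ to $b$, and every edge into $v$ is redirected to all the copies.

**Definition 4 (Depth).** A graph has *depth at least $\ell$* if:

1. every bi-infinite sequence of modes labels exactly one bi-infinite path;
2. every node has an outgoing edge, and all paths of length $\ell$ leaving a given node have the same label.

The dual De Bruijn graph of order $\ell$, whose nodes record the next $\ell$ modes, has depth at least $\ell$.

A forward lift preserves both properties, since the copy used by a path is determined by the next node. If $\ell\ge1$, each new copy determines $\ell+1$ labels. Hence a *round*, in which each node of the current graph is lifted once, raises the depth by at least one.

**Theorem 2.** Let $\mathcal A$ be generic, and suppose that some path-complete graph is exact. Then there is $\ell$ such that every graph of depth at least $\ell$ is exact and has an optimal solution whose tight edges form disjoint directed cycles. In particular, such a graph is reached after finitely many rounds from the dual De Bruijn graph of order one.

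We prove this through two propositions, under the hypotheses of the theorem.

By Theorem 1, the set $\Lambda$ of periodic sequences $w^\infty$ with $w$ maximizing is finite and nonempty. The shift $\theta$ permutes it. Choose $R_0\ge2$ so that the elements of $\Lambda$ are distinguished by their first $R_0-1$ letters.

A *defect* of a word is an occurrence of a factor of length $R_0$ that is not a prefix of any element of $\Lambda$. Let $\operatorname{def}(z)$ be the number of defects of $z$. Consecutive factors overlap in $R_0-1$ letters. Hence a word of length at least $R_0$ without defects is a prefix of an element of $\Lambda$.

**Proposition 2.** There are $C>0$ and $\kappa\in(0,1)$ such that $\|B_z\|\le C\kappa^{\operatorname{def}(z)}$ for every word $z$.

*Proof.* Fix an exact graph and a solution as in Section IV-A. The products $B_z$ are then bounded. We first show, changing the graph in one case, that bi-infinite tight paths have no defects. By Lemma 1, the leading indices are the same for all maximizing words.

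*Case 1: some index $r$ is not leading.* Take a bi-infinite tight path. Let $j<j'$ be two times given by Lemma 5, with words $x$ and $y$, and let $z$ be the label between them. After replacing $x,y$ by powers, they have the same length, and hence the same letter counts.

Suppose that $xz\ne zy$, and use the notation of Lemma 3. Put $\xi=\xi_j$ and
$$\eta=P_{a_j}\xi=B_z^\top P_{a_{j'}}\xi_{j'}.$$
Since $\xi_{j'}\in V_y$, we have $\Pi'_r\xi=0$. Equation (3) at $a_{j'}$ gives $\eta^\top\Pi'_r=0$.

If the leading eigenvalue of $A_x$ is real, then $\xi$ is a multiple of its eigenvector $v_p$. This contradicts Lemma 3(a).

Otherwise, $\xi=\alpha v_p+\beta v_{\bar p}$ with $\alpha\beta\ne0$, and (3) gives $\eta=c(\alpha u_{\bar p}+\beta u_p)$. Thus
$$\beta\,u_p^\top\Pi'_r=-\alpha\,u_{\bar p}^\top\Pi'_r,\qquad\alpha\,\Pi'_rv_p=-\beta\,\Pi'_rv_{\bar p}.$$
Multiplying these equations gives $\operatorname{tr}(\Pi_p\Pi'_r)=\operatorname{tr}(\Pi_{\bar p}\Pi'_r)$, which contradicts Lemma 3(b).

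Hence $xz=zy$, so $z$ is a prefix of $x^\infty$ and has no defect. Now let $j\to-\infty$ and $j'\to+\infty$.

*Case 2: every index is leading.* Then $n=2$, and a maximizing word $x$ has nonreal eigenvalues, so $\det B_x=1$. The numbers $|\det B_i|$ are distinct and at most one. Thus $x$ is a power of one letter, say $1$, and $B_1$ is similar to an irrational rotation.

No $B_i$ increases the norm $\xi\mapsto\sup_z|B_z\xi|$. This norm is therefore invariant under $B_1$, and so it equals $(\xi^\top Q\xi)^{1/2}$ for some $Q\succ0$. Replace the graph by the one-node graph with solution $Q$.

We have $\rho^2=\det A_1$, and $Q$ can be scaled to depend rationally on $A_1$. For $i\ne1$, the determinant $\det(\rho^2Q-A_i^\top QA_i)$ is a nonzero polynomial in the entries of $A_i$, so it does not vanish. Only the loop labeled $1$ is tight, and $1^\infty$ has no defect.

*Conclusion.* By compactness, there is $T\ge R_0$ such that no tight path of length $2T$ has a defect starting at its midpoint. The finitely many paths of length $2T$ with such a defect therefore contract the norm by a common factor less than one. A path with label $z$ contains at least $\operatorname{def}(z)/(2T)-1$ disjoint subpaths of this kind. The bound follows. ∎

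In particular, $\rho(B_z)\le\kappa$ for every nonmaximizing word $z$. So the maximizing products are dominant in the sense of [6].

**Proposition 3.** There are $\ell\ge R_0$ and matrices $P_u\succ0$, $u\in\langle M\rangle^\ell$, such that
$$P_{i_0\cdots i_{\ell-1}}-B_{i_0}^\top P_{i_1\cdots i_\ell}B_{i_0}\succeq0$$
for every word $i_0\cdots i_\ell$. The inequality is strict whenever the word begins with a defect.

*Proof.* See the Appendix. ∎

*Proof of Theorem 2.* Consider a graph of depth at least $\ell$. It is path-complete by Definition 4. Assign to each node the matrix $P_u$, where $u$ labels the paths of length $\ell$ leaving it. This solution is feasible with $\gamma=\rho$, so it is optimal.

A bi-infinite path in its tight subgraph has a label without defects. There are finitely many such labels, and hence finitely many such paths. Each strongly connected component of the tight subgraph is therefore a directed cycle or a single node without a loop.

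Order these components topologically, and multiply the matrices of the $m$th component by $(1-\delta)^m$. The tight edges between components become strict. For small $\delta>0$, strict edges remain strict. Only the cycles remain tight. ∎

## VI. EXAMPLES

### A. The bound on the number of nodes is sharp

**Proposition 4.** Let $w$ be a primitive word of length $L\ge2$, and let $n\ge\max(3,L)$. There is a nonempty open set of systems with the following properties.

(a) For each system in the set, the primitive maximizing words are the cyclic shifts of $w$.

(b) For each generic system in the set, the smallest exact graph has exactly $L$ nodes.

(c) For some system in the set, the one-node graph is exact and has no cycle certificate.

*Proof.* After a cyclic shift, no nonempty proper prefix of $w=i_0\cdots i_{L-1}$ is also a suffix [12]. Index $L$ of the coordinates modulo $L$. Put $A_ie_j=e_{j+1}$ if $i=i_j$, and let $A_i$ vanish on the other basis vectors.

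These matrices are nilpotent contractions, and $A_w=e_0e_0^\top$. Thus $\rho=1$ and (c) holds for this system.

*The graph.* Let $G_w$ be the following version of the string-matching automaton [13]. Its nodes are $0,\dots,L-1$. For each $k$ and $i$, it has the edge $(k,k',i)$, where $k'$ is the length of the longest suffix of $i_0\cdots i_{k-1}i$ that is a proper prefix of $w$.

This graph is path-complete. It contains the cycle $C$ with edges $(k,k+1,i_k)$, and reading $w$ from any node leads to node $0$.

*The solution.* Map each pair $(k,j)$ to $(k',j+1)$, where $(k,k',i_j)$ is an edge. The diagonal is invariant, and every orbit reaches $(0,0)$. Let $h(k,j)$ be the time needed to reach the diagonal.

Let $P_k$ be diagonal, with entries $1+h(k,j)$ on the $L$ chosen coordinates and $1$ on the others. For an edge $(k,k',i)$, the matrix $P_k-A_i^\top P_{k'}A_i$ is diagonal. Its diagonal entries are positive, except for a zero at $j=k$ when $i=i_k$. So the tight subgraph is $C$.

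*Perturbation.* For a nearby system $\mathcal A'$, put $\gamma'=\rho(A'_w)^{1/L}$ and $B'_i=A'_i/\gamma'$. There are vectors $v_k,u_k$ close to $e_k$ with
$$B'_{i_k}v_k=v_{k+1},\qquad u_{k+1}^\top B'_{i_k}=u_k^\top,\qquad u_k^\top v_k=1.$$
Let $J_k=I-v_ku_k^\top$ and $P'_k=u_ku_k^\top+J_k^\top P_kJ_k$. Since $P'_k$ is close to $P_k$, the edges outside $C$ remain strict. On $C$,
$$P'_k-B_{i_k}'^\top P'_{k+1}B'_{i_k}=J_k^\top\big(P_k-B_{i_k}'^\top P_{k+1}B'_{i_k}\big)J_k\succeq0,$$
because the middle factor remains positive definite on the range of $J_k$. Hence $G_w$ is exact for $\mathcal A'$.

A power of any maximizing word labels a closed walk. This walk cannot contain a strict edge, so it runs around $C$. This proves (a), and (b) follows from Corollary 1. ∎

For $w=1^k2$, we obtain a set of positive measure on which $k+1$ nodes suffice, while an exact De Bruijn graph needs at least $M^k$.

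### B. Theorem 2 needs genericity

The following example uses the mechanism of [9, Appendix B.2]. Let
$$A_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad A_2=\frac34\begin{pmatrix}1&0\\1&0\end{pmatrix}.$$
The graph with edges $(a,b,1)$, $(b,a,1)$, $(a,a,2)$, $(a,b,2)$ is path-complete, since each node has an incoming edge of each label. The matrices $P_a=\operatorname{diag}(2,1)$ and $P_b=\operatorname{diag}(1,2)$ are feasible with $\gamma=1=\rho(A_1)$. So this graph is exact.

Now consider any graph of depth at least one. The constant sequence of ones labels a unique path, which must be a loop at some node $c$. By compactness and this uniqueness, the path labeled $\cdots11211\cdots$ stays at $c$ outside a finite time interval. Hence $1^{4k}21^{4k}$ labels a closed walk at $c$ for some $k$. Its product is $A_2$.

If the graph were exact, a normalized limit of feasible solutions would give a nonzero $P\succeq0$ with $P\succeq A_i^\top PA_i$ for $i=1,2$. The first inequality forces $P$ to be scalar. The second then contradicts $\|A_2\|=3\sqrt2/4>1$.

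## VII. CONCLUSION

For almost every system of dimension at least three, a quadratic path-complete bound is exact only if a single directed cycle attains it. Each step of a maximizing product then needs its own node, however large the dimension. For almost every system of any dimension, forward lifts and the tight-subgraph test can certify the JSR whenever some path-complete graph attains it.

We do not know whether the planar exception in Theorem 1(b) actually occurs. Theorem 2 concerns rounds of lifts, and makes no claim about the greedy node selection of [1]. Neither theorem asserts that almost every system has an exact graph.

## APPENDIX: PROOF OF PROPOSITION 3

We construct quadratic forms along the sequences of $\Lambda$, extend them continuously to all sequences, and then truncate.

*Step 1: norms on the leading subspaces.* Let $\|\xi\|_*=\sup_z|B_z\xi|$, where the empty word is allowed. No $B_i$ increases this norm.

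For $\sigma=w^\infty\in\Lambda$, let $V_\sigma=V_w$, and let $\Pi_\sigma$ be the spectral projector of $B_w$ onto $V_\sigma$. If $\sigma_0$ is the first letter of $\sigma$, then $B_{\sigma_0}\Pi_\sigma=\Pi_{\theta\sigma}B_{\sigma_0}$.

By Lemma 1, the powers of $B_w$ accumulate at $\Pi_\sigma$. If $\dim V_\sigma=2$, they accumulate at $\Pi_\sigma$ followed by any rotation of $V_\sigma$. It follows that:

- $\Pi_\sigma$ does not increase $\|\cdot\|_*$;
- $\|\cdot\|_*$ is Euclidean on $V_\sigma$;
- $B_{\sigma_0}:V_\sigma\to V_{\theta\sigma}$ is an isometry.

*Step 2: balancing.* A *connection* is a triple $(\sigma,z,\sigma')$ with $\sigma,\sigma'\in\Lambda$ and $z\sigma'\ne\sigma$. Its *gain* is the norm of $\Pi_{\sigma'}B_z|_{V_\sigma}$ with respect to $\|\cdot\|_*$. For shift orbits $O,O'\subseteq\Lambda$, let $g(O,O')\le1$ be the supremum of the gains of connections from $O$ to $O'$.

We claim that the relation $g(O,O')=1$ has no cycle, not even a loop. Otherwise, for every $m$, we could chain $m$ connections with gains above $2^{-1/m}$. Separate and surround them by long periodic runs. By Step 1, each run can be chosen to approximate the projection onto the leading subspace, followed by an isometry that aligns the vector with the best direction for the next connection.

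The resulting product has norm at least $1/2$. Since $z\sigma'\ne\sigma$, each connection creates a defect. For large $m$, this contradicts Proposition 2.

We can thus choose weights $c_O$ close to $1$ that decrease strictly along this relation. They satisfy $c_{O'}g(O,O')<c_O$ for all $O,O'$. For $\sigma\in O$, define the quadratic forms
$$Q_\sigma(\xi)=c_O^2\|\Pi_\sigma\xi\|_*^2,\qquad F_\sigma(\xi)=Q_\sigma(\xi)+\delta\sum_{k\ge0}\big|B_{\sigma[0,k)}(I-\Pi_\sigma)\xi\big|^2 .$$
For $\delta>0$, the form $F_\sigma$ is positive definite, and
$$F_{\theta\sigma}(B_{\sigma_0}\xi)\le F_\sigma(\xi).\tag{8}$$
The products $B_z$ are bounded. We can therefore fix a small $\delta$ and a constant $g_0<1$ such that $F_{\sigma'}(B_z\Pi_\sigma\xi)\le g_0F_\sigma(\xi)$ for every connection.

The component $(I-\Pi_\sigma)\xi$ decays exponentially along $\sigma$. Hence there are $R\ge R_0$ and $g_1<1$ such that
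$$F_{\sigma'}(B_z\xi)\le g_1F_\sigma(\xi)\tag{9}$$
for every connection in which $z$ begins with the first $R-R_0$ letters of $\sigma$. From now on, we identify each form with its matrix.

*Step 3: extension to all sequences.* Let $U_\sigma$ be the set of one-sided sequences that share their first $R$ letters with $\sigma$, and let $U=\bigcup_\sigma U_\sigma$. For a sequence $\omega$, let $\tau\in[0,\infty]$ be the first time at which $\theta^\tau\omega\in U$, say $\theta^\tau\omega\in U_{\sigma'}$. For $\eta>0$, put
$$P(\omega)=B_{\omega[0,\tau)}^\top F_{\sigma'}B_{\omega[0,\tau)}+\eta\sum_{0\le k<\tau}B_{\omega[0,k)}^\top B_{\omega[0,k)},$$
omitting the first term if $\tau=\infty$.

Every window of length $R$ that starts before $\tau$ contains a defect. By Proposition 2, $\|B_{\omega[0,k)}\|\le C\kappa^{\lfloor k/R\rfloor}$ for finite $k\le\tau$. The sum is therefore uniformly bounded, with uniformly small tails. Thus $P$ is continuous and positive definite.

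Let $\Delta(\omega)=P(\omega)-B_{\omega_0}^\top P(\theta\omega)B_{\omega_0}$. There are three cases.

1. If $\omega\notin U$, then $\Delta(\omega)=\eta I$.

2. If $\omega\in U_\sigma$ and $\theta\omega\in U$, then $\theta\omega\in U_{\theta\sigma}$. So $\Delta(\omega)\succeq0$ by (8).

3. Suppose that $\omega\in U_\sigma$ and $\theta\omega\notin U$. Then $\omega_R\ne\sigma_R$. If $\omega$ next enters $U$ after the prefix $z$, at $U_{\sigma'}$, then $z\sigma'\ne\sigma$. Also $|z|>R-R_0$, since otherwise $\theta^{|z|}\sigma$ and $\sigma'$ would share their first $R_0$ letters and coincide. So (9) applies. Whether or not $\omega$ returns to $U$, we obtain
$$\Delta(\omega)\succeq(1-g_1)F_\sigma-\eta C'I,$$
where $C'$ does not depend on $\omega$ or $\eta$.

Fix $\eta$ so small that $\Delta$ is uniformly positive definite in cases 1 and 3.

*Step 4: truncation.* For $\ell>R$ and $|u|=\ell$, set $P_u=P(u1^\infty)$. Given a word $i_0\cdots i_\ell$, let $\omega=i_0\cdots i_\ell1^\infty$.

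The matrix in Proposition 3 equals $\Delta(\omega)$ if $\omega\in U$. Otherwise it differs from $\Delta(\omega)=\eta I$ by an error that tends to zero uniformly as $\ell\to\infty$, because $P$ is uniformly continuous.

For large $\ell$, all the inequalities therefore hold, and they are strict when $\omega\notin U$. This includes every word that begins with a defect. ∎
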